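# Lattice Quantizers for Quadratic Similarity Queries at High Rate: The Mean Width of Voronoi Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the compression of Gaussian vectors of length $n$ for quadratic similarity queries without false negatives. The practical scheme of Steiner, Dempfle, Ingber and Weissman quantizes the direction of a vector with a lattice wrapped around the sphere, and its analysis rests on the covering radius. We ask which property of the lattice matters when queries are answered from the true quantization cell, and how much is lost by using a lattice at all.

For fixed $n\ge3$, a companded gain and high rate, the number of signatures that a wrapped scheme needs is proportional to one ratio: the volume of the ball with the same *mean width* as the Voronoi cell, divided by the volume of the cell. Our main result is that the infimum of this ratio over lattices in $\mathbb R^m$ lies between $cm$ and $Cm$, for absolute constants $c,C>0$. For periodic partitions with nonconvex cells, the corresponding ratio can be kept bounded. In this regime, nearest neighbor quantization with the best lattice therefore costs $\log_2 n+O(1)$ extra bits per signature. At $n=25$, the Leech lattice is already strictly suboptimal.

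## I. Introduction

A large database can be screened for entries similar to a query by keeping a short signature of each entry. If no similar entry may be missed, an entry must be retrieved whenever any point of its quantization cell is close to the query. The outermost points of a cell therefore matter much more than they do in source coding.

Ingber, Courtade and Weissman [1] found the identification rate and exponent of this problem for Gaussian data. Steiner et al. [2] gave finite blocklength bounds and an implementable shape-gain scheme based on the wrapped spherical codes of [3]. They enclose each cell in a spherical cap, so that the lattice enters through its covering radius, and they take the Leech lattice as their example. They leave open whether the scheme has a high-rate optimality property like the one known in source coding [4].

The caps have a price, since a lattice covering of $\mathbb R^m$ by balls has density at least of order $m$ [5]. One might hope to avoid this price by answering queries from the Voronoi cell itself. After all, the cells of good lattices are nearly round. Their second moment is within a factor $1+O(1/m)$ of that of a ball of equal volume [6], which in source coding costs only a bounded factor in codebook size.

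In this work we show that the price cannot be avoided. We first derive a high-rate formula in the spirit of Zador [7]. It identifies the relevant figure of merit, which we call the *width density* $\omega$. We then prove that

$$cm\le\inf_{\Lambda\subset\mathbb R^m}\omega(\Lambda)\le Cm .$$

Equivalently, the least mean width of a lattice Voronoi cell exceeds that of the ball of equal volume by the factor $1+(\ln m+O(1))/m$.

The width density never exceeds the covering density. Up to the value of the constant, our lower bound thus strengthens the Coxeter–Few–Rogers bound [5] for lattices. We know of no earlier lower bound on $\omega$ that grows with $m$. Lángi [8] minimized mean width among parallelohedra in dimension three. Novaga and Song [9] study surface area in high dimension, where the loss against the ball is a constant factor. On the other side, recent work on lattice coverings [10], [11] yields $\omega=O(m\log m)$, and our upper bound removes the logarithm for $\omega$.

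The remainder of this section fixes notation. Section II contains the high-rate formula and the achievability results, and Section III the converse. Section IV treats the Leech lattice, and Section V concludes. The longer proofs are in the appendices.

### A. Problem Setting

Let $\mathbf X,\mathbf Y$ be independent standard Gaussian vectors in $\mathbb R^n$, where $n\ge3$. Let $d(\mathbf x,\mathbf y)=\|\mathbf x-\mathbf y\|^2/n$ and fix $D>0$. A scheme consists of a signature map $Q$ with finitely many values and a query function $g$. It is *admissible* if $g(Q(\mathbf x),\mathbf y)=\mathtt{maybe}$ whenever $d(\mathbf x,\mathbf y)\le D$. The false positive event is

$$\mathcal E=\{g(Q(\mathbf X),\mathbf Y)=\mathtt{maybe},\ d(\mathbf X,\mathbf Y)>D\}.$$

We always use the best admissible $g$. It answers $\mathtt{maybe}$ exactly when some $\mathbf x'$ with the given signature satisfies $d(\mathbf x',\mathbf y)\le D$. Our lower bounds therefore hold for every admissible query function.

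### B. Geometric Preliminaries

Put $m=n-1$. The letters $c,C$ denote positive absolute constants that may change from line to line. Let $\mathcal B$ be the unit ball of $\mathbb R^m$ and $\kappa_m=|\mathcal B|$ its volume. As in [2], $\mathcal S^m$ denotes the unit sphere *in* $\mathbb R^m$. Its uniform probability measure is $\sigma$, and $\Omega(\theta)$ is the measure of a cap of half angle $\theta$.

For a bounded set $A\subset\mathbb R^m$ define

$$h_A(\mathbf u)=\sup_{\mathbf x\in A}\langle\mathbf x,\mathbf u\rangle,\qquad w(A)=\int h_A\,d\sigma .$$

Thus $w(A)$ is half the mean width, and $w(\mathcal B)=1$. It is translation invariant, homogeneous, and additive under Minkowski sums. Urysohn's inequality [12] states that

$$|A|\le\kappa_m\,w(A)^m. \tag{1}$$

We use three further standard facts.

- If $A\subset\mathcal S^m$ is closed and $\sigma(A)=\Omega(\theta)>0$, then its neighborhood of angular radius $y$ has measure at least $\Omega(\theta+y)$. This is Lévy's inequality [13].
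- An even $1$-Lipschitz function on $\mathcal S^m$ has variance at most $1/(2m)$, because the least positive Laplace eigenvalue on even functions is $2m$.
- If $\lambda$ is uniform on the probability vectors with $N$ coordinates, then

$$\mathrm E\|\lambda\|^2=\frac2{N+1},\qquad \mathrm{Var}\,\|\lambda\|^2=\frac{4(N-1)}{(N+1)^2(N+2)(N+3)}. \tag{2}$$

### C. Lattices and Periodic Partitions

A *periodic partition* $\mathcal P$ divides $\mathbb R^m$ into bounded Borel cells. It is invariant under a full-rank lattice of translations and has finitely many orbits of cells.

**Definition 1.** Let $A_1,\dots,A_J$ represent the orbits. The number of cells per unit volume, the average width and the *width density* of $\mathcal P$ are

$$\nu=\frac{J}{\sum_j|A_j|},\qquad \bar w=\frac{\sum_j|A_j|\,w(A_j)}{\sum_j|A_j|},\qquad \omega(\mathcal P)=\nu\,\kappa_m\,\bar w^{\,m}.$$

The width density is scale invariant. By (1) and Jensen's inequality it is at least $1$.

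Nearest neighbor quantization with a lattice $\Lambda$, with ties broken in a translation invariant way, gives a periodic partition. If $V$ is the Voronoi cell of the origin, its width density is

$$\omega(\Lambda)=\frac{\kappa_m\,w(V)^m}{|V|}.$$

Replacing $w(V)$ by the covering radius, which is at least as large, gives the covering density.

We write $\mathcal N(\mathbf x)$ for the set of lattice points nearest to $\mathbf x$. The convex hulls of these sets are the Delaunay cells. We call $\Lambda$ *generic* if all of them are simplices. Generic lattices are dense in the space of lattices [14].

## II. Achievability

### A. The Wrapped Scheme

We use the construction of [2], [3], with an arbitrary periodic partition $\mathcal P$ in place of the lattice. The gain $G=\|\mathbf X\|$ and the shape $\mathbf S=\mathbf X/G$ are quantized separately.

For the shape, choose a scale $\varepsilon\in(0,1]$. Cut $\mathcal S^n$ along equally spaced latitudes, including the equator, into annuli whose angular width $\Delta$ is of exact order $\sqrt\varepsilon$. The northern annulus with colatitudes $\beta\in[\beta_i-\Delta,\beta_i]$ is flattened by

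$$\phi_i(\sin\beta\cdot\mathbf e,\ \cos\beta)=\Big(\sin\beta_i-2\sin\frac{\beta_i-\beta}2\Big)_+\mathbf e,\qquad \mathbf e\in\mathcal S^m. \tag{3}$$

Southern annuli are treated symmetrically. The shape signature records the annulus $i$ and the cell of $\varepsilon\mathcal P$ that contains $\phi_i(\mathbf S)$. Let $M_S$ be the number of shape signatures that occur.

For the gain, fix a *compander*, by which we mean a continuous probability density $\mu$ on $[0,\infty)$ with $\inf_r(1+r)^2\mu(r)>0$. The gain quantizer uses $M_G$ intervals of equal $\mu$-measure.

### B. Analysis at High Rate

Let $M_{\mathcal P}(\delta)$ be the least value of $M_GM_S$, over $M_G$ and $\varepsilon$, for which $\Pr\{\mathcal E\}\le\delta$.

**Theorem 1 (High-Rate Formula).** *Fix $n\ge3$, $D>0$ and a compander $\mu$. There is a constant $K=K(n,D,\mu)\in(0,\infty)$ such that, for every periodic partition $\mathcal P$ of $\mathbb R^{n-1}$,*

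$$M_{\mathcal P}(\delta)=(1+o(1))\,K\,\omega(\mathcal P)\,\delta^{-n}\qquad(\delta\to0).$$

*Proof:* See Appendix A. ∎

### C. Partitions of Bounded Width Density

A cell is no wider than any ball that contains it, however irregular the cell is. This suggests assigning a point to the first ball in a list that contains it. Such ball carving is familiar from hashing [15]. Ling and Li [16] used a related rejection step to improve on the maximum error of known lattice quantizers. We only have to choose the radii.

**Proposition 2.** *For $m\ge2$, the infimum of $\omega(\mathcal P)$ over periodic partitions of $\mathbb R^m$ is at most $(1+1/m)^{m+1}$.*

*Proof:* Put $\alpha=1+1/m$. Take integers $b\ge2$ and $L$, with $L$ a large multiple of $b$, and put $\eta=b^{-m}$ and $J=L^m$. In the torus $\mathbb R^m/L\mathbb Z^m$, place $(1-\eta)J$ balls with independent uniform centers. The $j$-th ball has volume $\alpha/(1-j/J)$.

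Assign each point to the first ball that contains it. Assign the uncovered points to the $\eta J$ cubes of a grid of side $b$. Lifting to $\mathbb R^m$ gives a periodic partition with $\nu\le1$.

As $L\to\infty$, the probability that a point avoids the first $\lfloor tJ\rfloor$ balls tends to $(1-t)^\alpha$, uniformly for $t\le1-\eta$. Hence

$$\limsup_{L\to\infty}\mathrm E\,\bar w\le\kappa_m^{-1/m}\int_0^{1-\eta}(1-t)^\alpha\Big(\frac\alpha{1-t}\Big)^{1+1/m}dt+\eta^\alpha b\sqrt m\le\kappa_m^{-1/m}\alpha^\alpha+\eta\sqrt m .$$

Choose a realization that is no worse than the mean, and let $b\to\infty$. The resulting bound is $\alpha^{\alpha m}=(1+1/m)^{m+1}$. ∎

### D. Random Lattices

**Theorem 3 (Lattice Achievability).** *For all sufficiently large $m$, a Haar-random lattice of covolume one in $\mathbb R^m$ satisfies $\omega(\Lambda)\le Cm$ with probability at least $1-m^{-1/2}$.*

*Proof:* See Appendix B. ∎

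*Remark 1:* The proof shows that the lattice points in a ball of volume $Cm$ through the origin surround the axis of that ball. For Poisson points this would follow from Wendel's theorem [17]. Klartag [18] approximates a random lattice by a Poisson process in sets of volume at most $cm$. We need a large multiple of $m$, where the lattice points are linearly dependent, so we argue differently.

## III. Converse

### A. Derivation of the Lower Bound

The argument of [5] bounds the volume of a Delaunay simplex through its circumradius. Small mean width does not bound the circumradii, because a far vertex of $V$ may be extreme in very few directions. We work instead with Edelsbrunner's mixed complex [19], which interpolates between the Voronoi and Delaunay tilings.

**Proposition 4.** *Let $\Lambda$ be generic and $0<t<1$. Every $\mathbf z\in\mathbb R^m$ has a unique representation*

$$\mathbf z=(1-t)\mathbf x+t\mathbf p,\qquad \mathbf p=\sum_{\mathbf v\in\mathcal N(\mathbf x)}\lambda_{\mathbf v}\mathbf v,$$

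*where $\lambda$ is a probability vector. Define the following functions of $\mathbf z$:*

$$q_t=\sum_{\mathbf v}\lambda_{\mathbf v}\|\mathbf p-\mathbf v\|^2,\qquad \psi_t=(1-t)(q_t-1)+\|\mathbf z-\mathbf p\|^2 .$$

*(i) If $\mathbf z$ is uniform on $V$, then $N=\#\mathcal N(\mathbf x)$ has the law of $1+\mathrm{Bin}(m,t)$. Given $N$, the vector $\lambda$ is uniform on the probability vectors with $N$ coordinates.*

*(ii) Every $\mathbf v\in\mathcal N(\mathbf x)$ satisfies*

$$\mathbf z-\mathbf v\in(1-t)V+t\|\mathbf p-\mathbf v\|\,\mathcal B,\qquad \|\mathbf z-\mathbf v\|^2=1+\psi_t+t(\|\mathbf p-\mathbf v\|^2-1).$$

*(iii) We have $\|\mathbf z\|^2\ge(1-t)q_t$. If $t<1/2$, then also*

$$\psi_t-t(q_t-1)\ge(1-2t)(q_{2t}-1).$$

*Proof:* See Appendix C. ∎

The second ingredient is a tail form of Urysohn's inequality. It needs symmetry, as a translated ball shows.

**Proposition 5.** *Let $A=-A$ be a convex body in $\mathbb R^m$ with $w(A)\le W$. For $0\le\tau\le m$,*

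$$\big|\{\mathbf y\in A:\ \|\mathbf y\|^2\ge W^2(1+\tau/m)\}\big|\le C\,\kappa_mW^m\,e^{-c\sqrt\tau}.$$

*Proof:* See Appendix D. ∎

**Theorem 6 (Lattice Converse).** *Every full-rank lattice $\Lambda\subset\mathbb R^m$, $m\ge2$, satisfies $\omega(\Lambda)\ge cm$.*

*Proof:* See Appendix E. ∎

The idea is as follows. Scale so that $w(V)=1$, and suppose that $\omega(\Lambda)$ is much smaller than $m$. When $q_t\le1+1/(mt)$, Proposition 4 places $\mathbf z$ in about $mt$ lattice translates of a body whose volume is of order at most $\omega(\Lambda)|V|$. This must be rare at $t=1/2$, whereas it is typical when $t$ is of order $1/m$. So $q_t$ usually crosses the threshold at some intermediate scale. By (iii), such a crossing forces either a very small $q_t$ or a large $\psi_t$. Inequality (1) makes the first alternative unlikely, and Proposition 5 the second.

### B. Comparison of the Bounds

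**Corollary 7.** *For every $n\ge3$, $D>0$ and compander $\mu$,*

$$cn\le\frac{\inf_\Lambda\ \lim_{\delta\to0}\delta^nM_\Lambda(\delta)}{\inf_{\mathcal P}\ \lim_{\delta\to0}\delta^nM_{\mathcal P}(\delta)}\le Cn .$$

*Here $\Lambda$ ranges over nearest neighbor lattice quantizers of $\mathbb R^{n-1}$, and $\mathcal P$ over all periodic partitions.*

*Proof:* By Theorem 1 the ratio equals $\inf\omega(\Lambda)/\inf\omega(\mathcal P)$. The denominator lies in $[1,27/8]$ by Proposition 2. Theorems 3 and 6 bound the numerator, after $C$ is enlarged to cover the finitely many small dimensions. ∎

## IV. The Leech Lattice

The constant in Theorem 6 is too small to be informative at the blocklength $n=25$ used in [2]. A direct estimate settles that case.

**Theorem 8.** *The Leech lattice satisfies $\omega(\Lambda_{24})>2.83$.*

*Proof:* See Appendix F. ∎

Since $(25/24)^{25}<2.78$, Proposition 2 gives a partition of $\mathbb R^{24}$ with smaller width density. By Theorem 1, for every $D$, every compander and all sufficiently small $\delta$, this partition needs fewer signatures than the wrapped Leech lattice. This holds even when the Leech scheme uses the best admissible query function.

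## V. Conclusion

At fixed blocklength and high rate, the performance of a wrapped shape-gain scheme is determined by the mean width of its cells. By this measure the best lattice Voronoi cells lose a factor of exact order $n$ in the number of signatures, while nonconvex cells lose only a bounded factor.

We have not determined whether $\inf_\Lambda\omega(\Lambda)/m$ converges. The converse uses the central symmetry of $V$, so it does not cover nearest neighbor quantization with arbitrary codebooks. The partitions of Proposition 2 come from a random construction, and we make no claim about their encoding complexity.

## Appendix A

*Proof of Theorem 1:* In this appendix, implied constants may depend on $n,D,\mu$ and $\mathcal P$.

Extend $w$ to bounded sets $A\subset\mathbb R^n$ by $w(A)=\mathrm E\,h_A(\mathbf Z_n)/\mathrm E\|\mathbf Z_m\|$, where $\mathbf Z_k$ is standard Gaussian in $\mathbb R^k$. This agrees with the earlier definition for subsets of a hyperplane. By the Sudakov–Fernique inequality [13], an $L$-Lipschitz map multiplies $w$ by at most $L$.

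*Shape cells.* Let $\rho_i(\beta)$ be the expression in parentheses in (3). Then $\rho_i'=1+O(\Delta^2)$ and

$$0\le\sin\beta-\rho_i(\beta)=2\sin\frac{\beta_i-\beta}2\Big(1-\cos\frac{\beta_i+\beta}2\Big)\le\Delta(\beta^2+\Delta^2).$$

Remove the two polar caps of angular radius $\Delta^2=O(\varepsilon)$. On the rest of each annulus, $\phi_i$ is a diffeomorphism onto a thick shell, and it changes lengths by a factor $1+O(\Delta)$.

Two points of a thick shell are joined inside it by a path of length at most a constant times their distance. Hence every shape cell has diameter $O(\varepsilon)$. A cell of $\varepsilon\mathcal P$ inside a shell, at distance at least a suitable multiple of $\varepsilon$ from its boundary, pulls back to a $(1+O(\Delta))$-bi-Lipschitz copy of itself. The remaining cells account for a fraction $O(\varepsilon/\Delta)$ of the area and of the number of cells. Writing $S$ for the cell that contains $\mathbf S$, we obtain

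$$M_S=(1+o(1))\,\nu\,|\mathcal S^n|\,\varepsilon^{-m},\qquad \mathrm E\,w(S)=(1+o(1))\,\varepsilon\bar w, \tag{4}$$

where $|\mathcal S^n|$ is the surface area.

*Expansion of a small cell.* Put $\varrho=\sqrt{nD}$, and let $\mathbf x$ lie in a cell $A\subset\mathbb R^n$ of diameter $\ell<\varrho$. The $\mathtt{maybe}$ region is a union of balls that contain $\mathbf x$. Its radial function about $\mathbf x$ is

$$\sup_{\mathbf a\in A-\mathbf x}\Big(\langle\mathbf a,\mathbf u\rangle+\sqrt{\varrho^2-\|\mathbf a\|^2+\langle\mathbf a,\mathbf u\rangle^2}\Big)=\varrho+h_{A-\mathbf x}(\mathbf u)+O(\ell^2).$$

The Gaussian density $f$ is bounded and Lipschitz. Therefore, uniformly in $\mathbf x$,

$$\Pr\{\mathcal E\mid\mathbf X=\mathbf x\}=\varrho^m\int_{\mathcal S^n}h_{A-\mathbf x}(\mathbf u)\,f(\mathbf x+\varrho\mathbf u)\,d\mathbf u+O(\ell^2). \tag{5}$$

For $\ell\ge\varrho$ this holds trivially.

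Write $\mathbf x=r\mathbf s$, with gain interval $[r_-,r_+]$ and shape cell $S$. The event $G>\ln M_G$ has probability $o(1/M_G)$. For $r\le\ln M_G$ and large $M_G$, the assumption on $\mu$ gives $r_+-r_-=O((1+r)^2/M_G)$.

Let $\Pi$ be the projection onto $\mathbf s^\perp$. Up to an error $O\big((1+r)^4(\varepsilon+1/M_G)^2\big)$, which also bounds $\ell^2$,

$$h_{A-\mathbf x}(\mathbf u)=(r_+-r)\langle\mathbf u,\mathbf s\rangle_++(r-r_-)\langle\mathbf u,\mathbf s\rangle_-+r\,h_{\Pi S}(\Pi\mathbf u).$$

For fixed $r$, the weight $f(\mathbf x+\varrho\mathbf u)$ depends only on $\langle\mathbf u,\mathbf s\rangle$. So the main term in (5) is

$$(r_+-r)\,a_+(r)+(r-r_-)\,a_-(r)+r\,a_0(r)\,w(\Pi S).$$

Here $a_\pm$ and $a_0$ are the integrals of $\langle\mathbf u,\mathbf s\rangle_\pm$ and $\|\Pi\mathbf u\|$ against $\varrho^mf(\mathbf x+\varrho\mathbf u)\,d\mathbf u$. They are positive, bounded and continuous. Moreover $w(\Pi S)=(1+O(\varepsilon))w(S)$.

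*Averaging.* The gain and the shape are independent. For the first two terms we use Riemann sums on bounded ranges of $r$, and the bound on $r_+-r_-$ for the tail. For the third we use (4). As $M_G,M_S\to\infty$,

$$\Pr\{\mathcal E\}=(1+o(1))\left[\frac a{M_G}+b\Big(\frac{\omega(\mathcal P)}{M_S}\Big)^{1/m}\right], \tag{6}$$

where

$$a=\mathrm E\,\frac{a_+(G)+a_-(G)}{2\mu(G)},\qquad b=\Big(\frac{|\mathcal S^n|}{\kappa_m}\Big)^{1/m}\mathrm E[G\,a_0(G)].$$

Both $M_G$ and $M_S$ must diverge if $\Pr\{\mathcal E\}\to0$. To see this, let $\mathbf X'$ be a conditionally independent copy of $\mathbf X$ given the signature. Then $\Pr\{\mathcal E\}\ge\Pr\{d(\mathbf X',\mathbf Y)\le D<d(\mathbf X,\mathbf Y)\}$, so $\mathbf X-\mathbf X'\to0$ in probability. This is impossible with boundedly many gain cells or shape cells.

Finally, the minimum of $M_GM_S$ in (6) is obtained asymptotically by making the two terms $\delta/n$ and $m\delta/n$. This proves the theorem with $K=n^na(b/m)^m$. ∎

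## Appendix B

*Proof of Theorem 3:* We use three published results.

**(R1)** For $1\le j<m$ and integrable $F$, the expected sum of $F$ over linearly independent $j$-tuples of lattice points equals $\int F$ [20].

**(R2)** Let $B$ be a Borel set of volume $N$ with $B\cap(-B)\subset\{\mathbf 0\}$, and let $m\ge\lceil j^2/4+3\rceil$. The $j$-th moment of $\#(\Lambda\cap B\setminus\{\mathbf 0\})$ exceeds that of a Poisson variable of mean $N$ by at most

$$23\cdot5^{\lceil j^2/4\rceil}(3/4)^{m/2}(2N+1)^{j-1}.$$

This is Rogers's bound [21], as restated in the introduction of [22], applied to $B\cup(-B)$.

**(R3)** There is an absolute $c_1>0$ with the following property. If $j\le c_1m$ and $\xi_1,\dots,\xi_j$ are independent and uniform on the sphere of radius $\sqrt{m-1}$ in $\mathbb R^{m-1}$, then

$$\frac m2\sum_it_i^2\le\Big\|\sum_it_i\xi_i\Big\|^2\le2m\sum_it_i^2\quad\text{for all real }t_i, \tag{7}$$

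except with probability at most $2e^{-c_1m}$ [23, Theorem 5.58].

Let $L$ be a large absolute constant, and let $m$ be large in terms of $L$. Put $N=Lm$ and define $h$ by $\kappa_mh^m=N$. Fix $\mathbf u\in\mathcal S^m$, and let

$$B=h\mathbf u+h\mathcal B,\qquad \mathcal X=\Lambda\cap B\setminus\{\mathbf 0\}.$$

For $\mathbf v\in B$, let $\xi(\mathbf v)$ be the projection of $\mathbf v$ onto $\mathbf u^\perp$, rescaled to length $\sqrt{m-1}$. Almost surely it is defined on all of $\mathcal X$. If $\mathbf v$ is uniform in $B$, then $\xi(\mathbf v)$ is uniform on its sphere.

*Step 1: A sufficient condition.* Suppose that $\mathbf 0\in\mathrm{conv}\,\xi(\mathcal X)$. Then $\sum t_{\mathbf v}\mathbf v=\gamma\mathbf u$ for some $t_{\mathbf v}\ge0$ and $\gamma>0$. Points of $B$ satisfy $\|\mathbf v\|^2\le2h\langle\mathbf v,\mathbf u\rangle$. So for every $\mathbf x\in V$,

$$\gamma\langle\mathbf x,\mathbf u\rangle=\sum t_{\mathbf v}\langle\mathbf x,\mathbf v\rangle\le\frac12\sum t_{\mathbf v}\|\mathbf v\|^2\le h\gamma .$$

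Hence, if $h_V(\mathbf u)>h$, separation gives a unit vector $\mathbf y\perp\mathbf u$ with

$$b_{\mathbf v}:=\langle\xi(\mathbf v),\mathbf y\rangle\ge0\quad\text{for all }\mathbf v\in\mathcal X. \tag{8}$$

*Step 2: The sample covariance.* Let $\ell=\lceil2\log_2m\rceil$. Let $d_j$ be the expected number of linearly dependent $j$-tuples of distinct points of $\mathcal X$. By (R1), the $j$-th factorial moment of $\#\mathcal X$ is $N^j+d_j$. Ordinary moments are combinations of factorial moments with positive integer coefficients. So (R2) gives

$$d_j\le e^{-cm}\qquad(j\le2\ell). \tag{9}$$

Put $\zeta(\mathbf v)=\xi(\mathbf v)+\mathbf u$, so that $\|\zeta(\mathbf v)\|^2=m$, and let

$$H=\frac1N\sum_{\mathbf v\in\mathcal X}\zeta(\mathbf v)\zeta(\mathbf v)^T-I .$$

Expand $\operatorname{tr}H^{2\ell}$ as a sum, over $j\le2\ell$ and over $j$-tuples of distinct points, of functions bounded by $m(4\ell)^{2\ell}$. By (R1) and (9), its expectation is within $e^{-cm}$ of the value obtained when $\mathcal X$ is a unit-intensity Poisson process on $B$.

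Consider the Poisson case. For a unit vector $\mathbf e$ and uniform $\mathbf v\in B$, the variable $Z=\langle\zeta(\mathbf v),\mathbf e\rangle^2$ has mean one and is subexponential with an absolute constant. Thus

$$\ln\mathrm E\,e^{\theta N\mathbf e^TH\mathbf e}=N\,\mathrm E(e^{\theta Z}-1-\theta Z)\le CN\theta^2\qquad(|\theta|\le c).$$

Chernoff's bound and a $1/4$-net with at most $9^m$ points give

$$\Pr\{\|H\|\ge a\}\le2\cdot9^me^{-cN\min(a,a^2)}.$$

Integrating, $\mathrm E\operatorname{tr}H^{2\ell}\le2m(C_1/\sqrt L)^{2\ell}$ for an absolute constant $C_1$, provided $L\ge C_1^2$.

Return to the lattice and put $\eta=2C_1/\sqrt L$. By Markov's inequality,

$$\Pr\{\|H\|>\eta\}\le2m\,4^{-\ell}+\eta^{-2\ell}e^{-cm}\le3m^{-3}. \tag{10}$$

*Step 3: Small subsets.* Let $k=\lceil m/\sqrt L\rceil$. By (R1) and (R3), the expected number of linearly independent subsets of $\mathcal X$, of size at most $k$, whose images under $\xi$ violate (7) is at most

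$$2e^{-c_1m}\sum_{j\le k}\frac{N^j}{j!}\le2e^{-c_1m}(eL^{3/2})^k\le e^{-c_1m/2}.$$

Together with (9), this shows that outside an event of probability $e^{-cm}$ there is no such subset, and no dependent subset of size at most three.

In that case all subsets of size at most $k$ are independent. Otherwise, take a minimal dependent subset $\mathbf v_0,\dots,\mathbf v_j$, with $3\le j<k$. Projecting its linear relation gives $\sum t_i\xi(\mathbf v_i)=\mathbf 0$ with all $t_i\ne0$. Relabel so that $|t_0|$ is smallest. Then (7), applied to the other $j$ points, gives $(m-1)t_0^2\ge\frac m2jt_0^2$, a contradiction. Hence (7) holds for every subset of size at most $k$.

*Step 4: Conclusion.* Suppose that the conclusion of Step 3 holds, that $\|H\|\le\eta$, and that (8) holds. Evaluating $\mathbf y^TH\mathbf y$ and $\mathbf y^TH\mathbf u$ gives

$$\sum b_{\mathbf v}^2\ge(1-\eta)N,\qquad \sum b_{\mathbf v}\le\eta N .$$

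By (7), the $k$ largest values of $b_{\mathbf v}^2$ sum to at most $2m$. Each remaining value is then at most $2m/k\le2\sqrt L$. Since all $b_{\mathbf v}$ are nonnegative,

$$(1-\eta)N\le2m+\sqrt2\,L^{1/4}\eta N .$$

This is false for large $L$. Therefore $\Pr\{h_V(\mathbf u)>h\}\le m^{-2}$ for every $\mathbf u$.

By Fubini's theorem and Markov's inequality, $\sigma\{h_V>h\}\le m^{-3/2}$ with probability at least $1-m^{-1/2}$. On this event, each $\mathbf x\in V$ has $|\langle\mathbf x,\mathbf u\rangle|\le h$ for at least half of all directions, so $\|\mathbf x\|\le C\sqrt m\,h$. Thus $w(V)\le h(1+C/m)$, and $\omega(\Lambda)\le e^CLm$. ∎

## Appendix C

*Proof of Proposition 4:* The convex function $\varphi(\mathbf x)=\max_{\mathbf v\in\Lambda}(\langle\mathbf v,\mathbf x\rangle-\|\mathbf v\|^2/2)$ has subdifferential $\mathrm{conv}\,\mathcal N(\mathbf x)$. The required representation says exactly that $\mathbf x$ minimizes the strongly convex function

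$$\frac{1-t}2\|\mathbf x\|^2+t\varphi(\mathbf x)-\langle\mathbf z,\mathbf x\rangle .$$

So $\mathbf x$ and $\mathbf p$ exist and are unique. Genericity makes $\lambda$ unique.

Let $F$ be a relatively open face of the Voronoi tiling, of dimension $m-j$. For $\mathbf x\in F$, the set $\mathrm{conv}\,\mathcal N(\mathbf x)$ is a fixed $j$-simplex $F^*$, orthogonal to $F$. The sets $(1-t)F+tF^*$ form a $\Lambda$-periodic partition of $\mathbb R^m$. Their volumes are $(1-t)^{m-j}t^j|F||F^*|$, with each factor measured in its own dimension.

Hence $\Pr\{N=j+1\}=a_jt^j(1-t)^{m-j}$, where $a_j$ does not depend on $t$. These probabilities sum to one for all $t$, which forces $a_j=\binom mj$. On each set of the partition, $\mathbf p$ is uniform in $F^*$. This proves (i).

Now let $\lambda'$ be any finitely supported probability vector on $\Lambda$. Let $\mathbf p'$ be its mean and $q'=\sum\lambda'_{\mathbf v}\|\mathbf p'-\mathbf v\|^2$. Expanding the squares gives

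$$(1-t)q'+\|\mathbf z-\mathbf p'\|^2=(1-t)\sum_{\mathbf v}\lambda'_{\mathbf v}\|\mathbf x-\mathbf v\|^2+t\|\mathbf p-\mathbf p'\|^2-t(1-t)\|\mathbf x-\mathbf p\|^2 . \tag{11}$$

Compare (11) for $\lambda'=\lambda$ with (11) for the point mass at $\mathbf v\in\mathcal N(\mathbf x)$. This gives the identity in (ii). The inclusion in (ii) follows from $\mathbf x-\mathbf v\in V$.

The first two terms on the right of (11) are both minimized by $\lambda'=\lambda$. Hence

$$(1-t)q'+\|\mathbf z-\mathbf p'\|^2\ge(1-t)q_t . \tag{12}$$

The point mass at the origin gives the first claim in (iii). For the second, apply (12) with $2t$ in place of $t$, take for $\lambda'$ the weights that belong to $t$, and subtract $1-2t$ from both sides. ∎

## Appendix D

*Proof of Proposition 5:* Scale so that $W=1$. By (1), we may assume that $m$ is large and that $\tau\ge625$.

For $y\ge\tau$, put $R^2=1+y/m$ and $y'=\min(y,m)$. Let $A_R=\{\mathbf u\in\mathcal S^m:R\mathbf u\in A\}$, and suppose that $\sigma(A_R)=\Omega(\theta)>0$. Let $\alpha(\mathbf u)\in[0,\pi/2]$ be the angular distance from $\mathbf u$ to $A_R$, and let $\bar\alpha$ be its mean under $\sigma$. The function $\alpha$ is even and $1$-Lipschitz, so $\mathrm{Var}\,\alpha\le1/(2m)$.

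Since $h_A\ge R\cos\alpha$, Taylor's formula gives

$$\cos\bar\alpha\le\mathrm E\cos\alpha+\frac12\mathrm{Var}\,\alpha\le\frac1R+\frac1{4m}. \tag{13}$$

By concavity, $1-1/R\ge0.29\,y'/m$. Therefore

$$\sin^2\bar\alpha\ge1-\cos\bar\alpha\ge\frac{y'}{4m}, \tag{14}$$

and in particular $\bar\alpha\ge3/\sqrt m$.

Lévy's inequality and the variance bound give

$$\int_0^{\bar\alpha}\Omega(\theta+x)\,dx\le\mathrm E(\bar\alpha-\alpha)_+=\frac12\mathrm E|\alpha-\bar\alpha|\le\frac1{\sqrt{8m}}<\frac{0.36}{\sqrt m}. \tag{15}$$

Suppose that $\theta+\bar\alpha\ge\pi/2-0.05/\sqrt m$. Then the left side of (15) is at least

$$\frac1{\sqrt m}\int_{0.05}^{3.05}\Omega\Big(\frac\pi2-\frac x{\sqrt m}\Big)dx .$$

As $m\to\infty$, the integrand tends to the standard normal tail, whose integral over this interval exceeds $0.37$. This contradicts (15) for large $m$.

Thus $\theta<\pi/2-\bar\alpha-0.05/\sqrt m$. By (13), (14) and $y'\ge625$,

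$$\sin\theta\le\cos\bar\alpha-\sin\bar\alpha\,\sin\frac{0.05}{\sqrt m}\le\frac1R+\frac{0.25-0.02\sqrt{y'}}m\le\frac1R\Big(1-\frac{\sqrt{y'}}{100m}\Big).$$

The convex hull of a cap of half angle $\theta\le\pi/2$ lies in a ball of radius $\sin\theta$. Monotonicity of surface area gives $\Omega(\theta)\le\sin^{m-1}\theta$. Hence

$$R^{m-1}\sigma(A_R)\le e^{-\sqrt{y'}/200}.$$

Since $A=-A$ and $w(A)\le1$, we have $A\subset C\sqrt m\,\mathcal B$, so only values $y\le Cm^2$ occur. Integrate in polar coordinates and use $m\,dR\le dy$. The volume in question is at most

$$\kappa_m\Big(\int_\tau^\infty e^{-\sqrt y/200}\,dy+Cm^2e^{-\sqrt m/200}\Big)\le C\kappa_me^{-\sqrt\tau/400}.\qquad∎$$

## Appendix E

*Proof of Theorem 6:* Since $\omega\ge1$, we may assume that $m$ is large. The Voronoi cell depends continuously on the lattice, so we may assume that $\Lambda$ is generic. Scale so that $w(V)=1$, and write $\omega=\omega(\Lambda)=\kappa_m/|V|$.

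Let $\mathbf z$ be uniform on $V$. For every Borel set $A$,

$$\mathrm E\,\#\{\mathbf v\in\Lambda:\mathbf z-\mathbf v\in A\}=\frac{\omega|A|}{\kappa_m}. \tag{16}$$

For $0<t\le1/2$ we use the notation of Proposition 4. From now on, $\mathbf v$ ranges over $\mathcal N(\mathbf x)$. Put

$$a_{\mathbf v}=mt(\|\mathbf p-\mathbf v\|^2-1),\qquad U_t=mt(q_t-1)=\sum_{\mathbf v}\lambda_{\mathbf v}a_{\mathbf v},\qquad \Psi_t=m\psi_t .$$

*Step 1: The weights are spread out.* Let $\mathcal G_t$ be the event $\|\lambda\|^2\le8/(mt)$. By Proposition 4(i) and Chebyshev's inequality, $\Pr\{N<mt/2\}\le4/(mt)$. By (2), the conditional probability of $\|\lambda\|^2>4/N$ given $N$ is at most $1/N$. Hence

$$\Pr\{\mathcal G_t^c\}\le\frac6{mt}. \tag{17}$$

*Step 2: Two volume bounds.* Always $a_{\mathbf v}\ge-mt$. For $a\ge-mt$ define

$$A_a=(1-t)V+t\sqrt{1+a/(mt)}\;\mathcal B,\qquad W_a=\sqrt{1+a/m}.$$

Concavity of the square root gives $w(A_a)\le W_a$. Also $W_a^m\le e^{a/2}$. By Proposition 4(ii), $a_{\mathbf v}\le a$ implies $\mathbf z-\mathbf v\in A_a$. So (1) and (16) give, for all real $a$,

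$$\mathrm E\,\#\{\mathbf v:a_{\mathbf v}\le a\}\le\omega e^{a/2}. \tag{18}$$

Next let $a\le2$ and $2\le T\le m$. If $\Psi_t\ge T$ and $a-1<a_{\mathbf v}\le a$, then Proposition 4(ii) gives

$$\|\mathbf z-\mathbf v\|^2=1+\frac{\Psi_t+a_{\mathbf v}}m\ge W_a^2+\frac{T-1}m\ge W_a^2\Big(1+\frac T{4m}\Big).$$

The body $A_a$ is symmetric and convex. Proposition 5 and (16) therefore yield

$$\mathrm E\big[\mathbf 1\{\Psi_t\ge T\}\cdot\#\{\mathbf v:a-1<a_{\mathbf v}\le a\}\big]\le C\omega\,e^{a/2-c\sqrt T}. \tag{19}$$

*Step 3: From counts to probabilities.* If $U_t\le y$, then $\sum\lambda_{\mathbf v}(y+1-a_{\mathbf v})_+\ge1$. On $\mathcal G_t$, the Cauchy–Schwarz inequality then gives

$$\sum_{\mathbf v}(y+1-a_{\mathbf v})_+^2\ge\frac{mt}8 . \tag{20}$$

By (18), the expectation of the left side is at most $\int_0^\infty2x\,\omega e^{(y+1-x)/2}dx=8\omega e^{(y+1)/2}$. Hence, for every real $y$,

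$$\Pr\{\mathcal G_t,\ U_t\le y\}\le\frac{C\omega}{mt}\,e^{y/2}. \tag{21}$$

Now take $y=1$ in (20), and sum (19) over the integers $a\le2$ with weights $(3-a)^2$. This gives

$$\Pr\{\mathcal G_t,\ U_t\le1,\ \Psi_t\ge T\}\le\frac{C\omega}{mt}\,e^{-c\sqrt T}\qquad(0\le T\le m). \tag{22}$$

For $T<2$, this bound follows directly from (21).

*Step 4: Summing over scales.* Consider the scales $t=2^{-1},2^{-2},\dots,t_*$, where $24\le mt_*<48$. By (17), all the events $\mathcal G_t$ hold together with probability at least $1-12/(mt_*)\ge1/2$. On their intersection, at least one of the following three cases occurs.

*Case 1: $U_{1/2}\le1$.* By (21), this has probability at most $C\omega/m$.

*Case 2: $U_{t_*}>1$.* Proposition 4(iii) gives $\|\mathbf z\|^2\ge(1-48/m)(1+1/48)\ge1.01$ for large $m$. By Proposition 5, applied to $V$, this has probability at most $C\omega e^{-c\sqrt m}$.

*Case 3: $U_t\le1<U_{2t}$ at some scale $t\le1/4$.* Proposition 4(iii) gives

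$$\Psi_t-U_t\ge\frac{1-2t}{2t}\,U_{2t}\ge\frac1{4t}.$$

So either $U_t\le-1/(8t)$ or $\Psi_t\ge1/(8t)$. By (21) and (22), the probability of this case is at most

$$\frac{C\omega}m\sum_{i\ge2}2^i\Big(e^{-2^i/16}+e^{-c\,2^{i/2}}\Big)\le\frac{C\omega}m .$$

Adding the three cases gives $1/2\le C\omega/m$. ∎

## Appendix F

*Proof of Theorem 8:* The Leech lattice has covolume $1$, minimum distance $2$ and covering radius $\sqrt2$ [24]. Its covering density is $2^{12}\kappa_{24}>7.9035$.

Triangulate the Delaunay cells periodically, without new vertices. The simplices with a vertex at the origin have total volume $25$, because each orbit of simplices appears once for each of its vertices. Their cones at the origin tile $\mathbb R^{24}$.

For almost every direction $\mathbf u$, the ray through $\mathbf u$ meets the facet opposite the origin in exactly one of these simplices. Call the intersection point $\mathbf p=\sum_{i=1}^{24}\lambda_i\mathbf v_i$, and put

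$$q=\sum_i\lambda_i\|\mathbf v_i-\mathbf p\|^2=\frac12\sum_{i,j}\lambda_i\lambda_j\|\mathbf v_i-\mathbf v_j\|^2 .$$

The covering radius gives $q\le2$, and the minimum distance gives $q\ge2(1-\|\lambda\|^2)$. Write $q=2(1-\chi)$, so that $0\le\chi\le\|\lambda\|^2$. Then

$$\|\mathbf p\|^2=\sum_i\lambda_i\|\mathbf v_i\|^2-q\ge2(1+\chi)\ge q. \tag{23}$$

The circumcenter $\mathbf o$ of the simplex belongs to $V$ and satisfies $\langle\mathbf o,\mathbf v_i\rangle=\|\mathbf v_i\|^2/2$. The function $(x^2+q)/(2x)$ is increasing for $x\ge\sqrt q$. So (23) gives

$$h_V(\mathbf u)\ge\frac{\langle\mathbf o,\mathbf p\rangle}{\|\mathbf p\|}=\frac{\|\mathbf p\|^2+q}{2\|\mathbf p\|}\ge\sqrt{\frac2{1+\chi}} . \tag{24}$$

By polar integration, $\frac1{25}\kappa_{24}\|\mathbf p\|^{24}\,d\sigma$ is a probability measure under which $\lambda$ is uniform. By (2), under this measure $\|\lambda\|^2$ has mean $0.08$ and standard deviation below $0.014481$. The mean of $(\|\lambda\|^2-0.08)_+$ is at most half the standard deviation. Where $\chi\ge0.08$, inequality (23) gives $\|\mathbf p\|^{24}\ge2^{12}\cdot1.08^{12}$. Therefore

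$$\int(\chi-0.08)_+\,d\sigma\le\frac{25}{7.9035\cdot1.08^{12}}\cdot\frac{0.014481}2<0.0091 .$$

Thus $\int\chi\,d\sigma<0.0891$. Jensen's inequality in (24) gives $w(V)^2\ge2/1.0891$, and so

$$\omega(\Lambda_{24})\ge\frac{7.9035}{1.0891^{12}}>2.83 .\qquad∎$$
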